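# Worst-Case Loss of Load under Strategic Capacity Choice: Why One Base-Load Firm Can Guarantee More Than Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing shortages at the value of lost load is meant to produce a loss-of-load probability $q$ that does not depend on the distribution of demand. We ask whether many strategic peak firms suffice for this guarantee in the closed loop capacity game of Gürkan, Özdemir and Smeers (2013). There is one node, and demand is inelastic with a density that is continuous on $[0,\infty)$. There are $m$ identical base-load firms and $n$ identical peak firms, and both technologies belong to the least-cost mix. Let $\theta$ be the base-load capacity cost divided by the difference in operating costs. We determine the limit, as $n\to\infty$, of the worst loss-of-load probability over all mixed equilibria and all such distributions with a nondecreasing hazard rate. The limit is $1$ if $m=0$ or $\theta\ge1$. If $\theta<1$, it is $q$ for $m=1$ and $\max\{q,\theta^{m/(m-1)}\}$ for $m\ge2$. Without the hazard rate condition, it is $\min\{1,\theta\}$ for every $m\ge1$. The upper bounds extend to general merit orders.

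**Keywords:** electricity markets, strategic investment, loss-of-load probability, mixed equilibrium, monotone hazard rate, Loomis–Whitney inequality.

**JEL codes:** C72, D43, L13, L94

## 1 Introduction

In this paper, we determine how much reliability an energy-only market can guarantee when investment is strategic and the regulator does not know the distribution of demand. With price-taking investors the answer is classical. Suppose that shortages are priced at the value of lost load (VOLL) $V$, and that peak plants have operating cost $c_P$ and capacity cost $\kappa_P$. Peak plants then enter until the loss-of-load probability equals
$$q=\frac{\kappa_P}{V-c_P},$$
whatever the distribution of demand (Stoft (2002); see also Joskow and Tirole (2007)). We ask whether some large but finite number of peak firms achieves approximately the same thing for all demand distributions at once.

We work in the model of Gürkan et al. (2013). Firms that each own one technology choose capacities, random inelastic demand is realized, and a competitive spot market clears with VOLL pricing. Those authors use a monotone hazard rate to study existence and uniqueness with symmetric firms. They also show that a base-load firm's profit need not be quasiconcave, so that pure equilibria may fail to exist. We therefore admit mixed equilibria, which always exist.

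Strategic underinvestment for a given demand is well documented; see Murphy and Smeers (2005), Grimm and Zoettl (2008), Zöttl (2010) and Léautier (2016). These papers study pure equilibria. Cournot limit theorems such as that of Novshek (1980) also fix the shape of demand, and Roberts (1980) shows that small firms can retain market power where prices are infinitely sensitive to quantities. Tsitsiklis and Xu (2014) give efficiency bounds over classes of demand functions, in a market without a merit order. To our knowledge, worst-case reliability over distributions and mixed equilibria has not been studied.

Our exact results concern $m$ identical base-load firms with costs $(c_B,\kappa_B)$ and $n$ identical peak firms. We assume that both technologies belong to the least-cost mix and that the demand density is continuous on $[0,\infty)$. Put
$$\theta=\frac{\kappa_B}{c_P-c_B}.$$
Thus $\theta<1$ means that a fully used base-load plant is profitable at the peak operating cost. The worst-case loss-of-load probability has the following limit as $n\to\infty$ (Theorem 4.6).

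| | Nondecreasing hazard rate | No shape restriction |
|---|---|---|
| $m=0$ or $\theta\ge1$ | $1$ | $1$ |
| $m=1$ and $\theta<1$ | $q$ | $\theta$ |
| $m\ge2$ and $\theta<1$ | $\max\{q,\theta^{m/(m-1)}\}$ | $\theta$ |

The first row reflects a familiar effect. When demand is nearly certain, firms can divide the market while keeping total capacity just short of demand, as in the smoothed demand game of Nash (1953).

The second row rests on a different mechanism. Under the hazard rate condition, a single cheap base-load firm can secure a substantial profit, so it must be large. A large firm would withhold capacity if the shortage probability were very sensitive to capacity. In equilibrium that sensitivity is therefore bounded, and this removes the market power of the small peak firms.

In the third row this discipline can break down, because each base-load firm fears that another will build a large plant. The expression $\theta^{m/(m-1)}$ is familiar as the probability that nobody acts in the volunteer's dilemma of Diekmann (1985). Elberfeld and Wolfstetter (1999) find a related failure of entry in Bertrand markets. Here firms choose from a continuum of capacities, and the main task is to show that no admissible distribution and no pattern of randomization does worse.

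Our contribution has two parts.

- We prove bounds on loss of load that hold in every mixed equilibrium, for identical peak firms and an arbitrary merit order below them. The main bound combines the hazard rate condition with the Loomis–Whitney inequality.
- For two technologies, we construct exact equilibria that attain these bounds in the limit. If $q<\theta^2<1$, a second base-load firm strictly worsens the limiting guarantee, each further one worsens it again, and raising $V$ does not help.

Section 2 describes the game. Section 3 gives the general bounds, and Section 4 determines the worst case for two technologies. Section 5 concludes. Proofs are collected in the Appendix.

## 2 Set up

### 2.1 Notation

The market has a single node.

**Sets**

- $I=\{1,\dots,m\}$: base-load firms, $m\ge0$. This set contains all firms below the top of the merit order.
- $J$: peak firms, $|J|=n\ge1$.

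**Parameters**

- $c_1\le\dots\le c_m<c_P<V$: unit operating costs and VOLL.
- $\kappa_i>0$ and $\kappa_P>0$: unit capacity costs.
- $w_i=c_P-c_i$, $W=V-c_P$ and $q=\kappa_P/W$. We assume $q<1$.
- $D$: demand, with distribution function $\Psi$, survival function $\bar\Psi=1-\Psi$ and density $\psi$.

**Variables**

- $x_i\ge0$ and $y_j\ge0$: capacities of firms $i\in I$ and $j\in J$.
- $Z=\sum_i x_i$, $Y=\sum_j y_j$ and $X=Z+Y$.
- $Z_{-i}=Z-x_i$ and $Z(t)=\sum_{i:\,c_i\le t}x_i$.

**Assumption 2.1.** *Demand is nonnegative and $\psi$ is continuous on all of $[0,\infty)$.*

We write $\mathcal S$ for this class of distributions. The subclass whose hazard rate $\psi/\bar\Psi$ is nondecreasing on $\{\bar\Psi>0\}$ is denoted by $\mathcal H$. It contains every member of $\mathcal S$ with a logconcave density (Bagnoli and Bergstrom (2005)). For $\Psi\in\mathcal H$, the function $-\log\bar\Psi$ is convex and vanishes at zero. Hence
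$$\bar\Psi(\lambda z)\ge\bar\Psi(z)^\lambda\qquad(z\ge0,\ 0<\lambda\le1).\tag{1}$$

### 2.2 Scarcity Rents, Equilibria and Loss of Load

The competitive spot price exceeds a level $t<V$ when demand exceeds the capacity whose operating cost is at most $t$. Integrating over $t$ gives the expected scarcity rent, as in Proposition 3.4 of Gürkan et al. (2013). The first stage profits are therefore
$$\Pi_i=x_i\Big[\int_{c_i}^{c_P}\bar\Psi(Z(t))\,dt+W\bar\Psi(X)-\kappa_i\Big],\qquad \Pi_j=y_j\big[W\bar\Psi(X)-\kappa_P\big].\tag{2}$$
We call the bracketed expressions *margins*.

An *equilibrium* is a family of independent random capacities, independent of $D$, each of which almost surely maximizes its owner's expected profit over $[0,\infty)$. It is *pure* if the capacities are constant. Sufficiently large capacities lose money whatever the rivals do. Equilibrium capacities are thus bounded, and we may restrict strategies to a compact interval. An equilibrium exists because continuous games on compact intervals have mixed equilibria (Glicksberg (1952)).

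The *loss-of-load probability* of an equilibrium is
$$L=P(D>X)=E[\bar\Psi(X)].$$
It is also the probability that the price equals $V$. A peak firm's expected margin is $W(L-q)$, so our results can equally be read as statements about peak markups.

We use the following form of the Loomis–Whitney inequality.

**Proposition 2.2** (Loomis and Whitney (1949); Finner (1992)). *Let $x_1,\dots,x_m$ be independent random variables, $m\ge2$. For each $i$, let $g_i$ be a bounded nonnegative measurable function of $(x_l)_{l\ne i}$. Then*
$$E\Big[\prod_{i=1}^m g_i^{1/(m-1)}\Big]\le\prod_{i=1}^m (E[g_i])^{1/(m-1)}.$$

## 3 Loss of Load under a General Merit Order

Throughout this section we fix $\Psi\in\mathcal S$ and an equilibrium.

### 3.1 First Stage Behavior

Let $\mu_k(v)$ be the expected margin of firm $k$ when it builds $v$ and its rivals follow their equilibrium strategies. Its equilibrium profit is $u_k=\max_{v\ge0}v\mu_k(v)\ge0$. The quantity that links the firms is
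$$\Delta=E[\psi(X)],$$
the rate at which extra capacity reduces the loss-of-load probability.

**Lemma 3.1.**

*(i) Every base-load firm satisfies $W\Delta\,u_i\le(V-c_i)^2$.*

*(ii) If $L>q$, then $\Delta>0$, every $y_j$ is almost surely positive, and*
$$E[1/y_j]\le\frac{\Delta}{L-q},\qquad n(L-q)=E[Y\psi(X)].$$

*Proof.* In the Appendix.

Part (ii) implies
$$L\le q+\frac1n\sup_{z\ge0}z\psi(z).\tag{3}$$
This is the usual Cournot bound. It gives no uniform guarantee, since the supremum becomes arbitrarily large as demand concentrates.

The next lemma eliminates $\Delta$. It identifies a capacity level $b$ that the peak firms reach with high probability, and relative to which base-load profits are small whenever $n(L-q)$ is large.

**Lemma 3.2.** *Suppose $m\ge1$ and $L>q$. Define*
$$b=\frac{n(L-q)}{8\Delta},\qquad \varepsilon=\frac{8(V-c_1)^2}{Wn(L-q)},\qquad \ell=\max\{0,L-e^{-n/8}\}.$$
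*Then*

*(i) $E[\bar\Psi(b+Z)]\ge\ell$;*

*(ii) $\mu_i(\tau b)\le\varepsilon/\tau$ for all $i\in I$ and $\tau>0$.*

*Proof.* In the Appendix.

### 3.2 Bounds That Are Uniform in the Demand Distribution

The next theorem uses three choices of $\tau$. When $m=1$, we set $c_2=c_P$, so that $c_2$ is always the lowest operating cost among the rivals of firm 1.

**Theorem 3.3.** *Suppose $m\ge1$ and $L>q$, and let $\ell$ and $\varepsilon$ be as in Lemma 3.2.*

*(i) For every $i\in I$, $\ell\le(\kappa_i+\varepsilon)/w_i$.*

*(ii) If $\Psi\in\mathcal H$, then $(c_2-c_1)\ell^\tau\le\kappa_1+\varepsilon/\tau$ for every $\tau\in(0,1]$.*

*(iii) If $\Psi\in\mathcal H$ and $m\ge2$, then*
$$\ell^{\,m-1}\le\prod_{i=1}^m\frac{\kappa_i+2\varepsilon}{w_i}.$$

*Proof.* In the Appendix.

These inequalities involve only $L$, the costs and the numbers of firms. Part (ii) shows that one firm with a sufficient cost advantage makes convergence uniform over $\mathcal H$.

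**Corollary 3.4.** *Suppose $m\ge1$ and $c_1+\kappa_1<c_2$. There is a constant $C$, depending only on $c_1,\kappa_1,c_2,c_P,\kappa_P$ and $V$, such that $L\le q+C/n$ for every $n$, every $\Psi\in\mathcal H$ and every equilibrium.*

*Proof.* In the Appendix.

## 4 Characterization of the Worst Case with Two Technologies

The following assumption holds throughout this section.

**Assumption 4.1.** *All base-load firms have costs $(c_B,\kappa_B)$. With $w=c_P-c_B$,*
$$q<\frac{\kappa_B-\kappa_P}{w}<1.$$

Price-taking investors would choose $\bar\Psi(X)=q$ and $\bar\Psi(Z)=(\kappa_B-\kappa_P)/w$. The assumption thus says that both technologies belong to the least-cost mix. With $\theta=\kappa_B/w$, it implies
$$q<\frac{\kappa_B}{w+W}<\min\{1,\theta\}.\tag{4}$$

**Lemma 4.2.** *Every equilibrium satisfies $L\ge q$.*

*Proof.* In the Appendix.

Our examples use the symmetric triangular distribution on $[d,d+2\sigma]$, where $d\ge0$ and $\sigma>0$. We denote it by $\Psi_{d,\sigma}$. Its density is continuous and logconcave, so it belongs to $\mathcal H$.

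### 4.1 Pure Equilibria

We first consider equilibria in which the firms jointly stop just short of a concentration of demand.

**Proposition 4.3.** *Fix $m$ and $n$. Let $\rho=1$ if $m=0$, and $\rho=\min\{1,\theta\}$ otherwise. For every sufficiently small $\sigma>0$ there is $d>2\sigma$ such that the game with*
$$\Psi=\rho\Psi_{d,\sigma}+(1-\rho)\Psi_{0,\sigma}$$
*has a pure equilibrium with $L=\rho(1-\sigma^2/2)$.*

*Proof.* In the Appendix.

If $\rho=1$, this distribution is in $\mathcal H$. If $\rho<1$, it is not. In that case the hazard rate condition forces pure equilibria to be nearly competitive when $n$ is large.

**Proposition 4.4.** *Suppose $\theta<1$. There is a constant $C$, depending only on the costs and $V$, such that every pure equilibrium with $m\ge1$ and $\Psi\in\mathcal H$ satisfies $L\le q+Cm/n$.*

*Proof.* In the Appendix.

An analysis confined to pure equilibria would therefore suggest that any fixed $m\ge1$ is as good as any other in the limit. Mixed equilibria change this conclusion.

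### 4.2 Mixed Equilibria

For $m\ge2$, write $\Lambda_m=\theta^{m/(m-1)}$.

**Theorem 4.5.** *Suppose $\theta<1$, $m\ge2$ and $\Lambda_m>q$. There are positive constants $n_0,\delta_0,\gamma$ and $C$, depending only on $m$, the costs and $V$, with the following property. For $n\ge n_0$ and $0<\delta\le\delta_0$, the game with demand $\Psi_{1,\delta/n}$ has an equilibrium in which*

*(i) all peak firms build the same nonrandom capacity;*

*(ii) all base-load firms use the same lottery over two capacities; and*

*(iii) $L\ge\Lambda_m+\gamma/n-C\delta^2$.*

*Proof.* In the Appendix.

In this equilibrium the peak firms together cover almost all of demand. Each base-load firm builds either a small plant or one that covers almost all of demand by itself. A large plant earns about $w$ per unit if no rival builds one, and nothing otherwise. A small plant earns little in total, so indifference requires the large plant roughly to break even. If $r$ is the probability of building small, this means $r^{m-1}\approx\theta$. Load is lost essentially when all base-load firms build small, which has probability $r^m\approx\Lambda_m$.

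### 4.3 The Worst Case

For $\mathcal C\in\{\mathcal H,\mathcal S\}$, let $\mathcal L_{\mathcal C}(m,n)$ be the supremum of $L$ over all $\Psi\in\mathcal C$ and all equilibria. Put
$$A=3+\frac{32(w+W)^2}{wW}.$$

**Theorem 4.6** (Worst-case loss of load). *Under Assumptions 2.1 and 4.1, the following statements hold.*

*(i) If $m=0$ or $\theta\ge1$, then $\mathcal L_{\mathcal H}(m,n)=\mathcal L_{\mathcal S}(m,n)=1$ for every $n$.*

*(ii) If $\theta<1$, then $q\le\mathcal L_{\mathcal H}(1,n)\le q+C/n$, where $C$ depends only on the costs and $V$.*

*(iii) If $\theta<1$ and $m\ge2$, every equilibrium with $\Psi\in\mathcal H$ satisfies*
$$(L-q)(L-\Lambda_m)\le A/n,\tag{5}$$
*and*
$$\lim_{n\to\infty}\mathcal L_{\mathcal H}(m,n)=\max\{q,\theta^{m/(m-1)}\}.$$
*If $\Lambda_m>q$, the difference $\mathcal L_{\mathcal H}(m,n)-\Lambda_m$ lies between two positive multiples of $1/n$ for all large $n$.*

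*(iv) If $\theta<1$ and $m\ge1$, then*
$$\theta\le\mathcal L_{\mathcal S}(m,n)\le\theta+\frac{A}{n(\theta-q)}.$$

*Proof.* In the Appendix.

For illustration, take the values $V=10000$, $c_B=10$, $c_P=200$ and $\kappa_B=20$ from Section 3.4.2 of Gürkan et al. (2013), and add $\kappa_P=10$. The limits over $\mathcal H$ are as follows.

| Base-load firms | 0 | 1 | 2 | 3 | $m\to\infty$ |
|---|---|---|---|---|---|
| Limiting worst case | 100% | 0.10% | 1.1% | 3.4% | 10.5% |

These figures are limits in $n$. We have not optimized $A$, and (5) is informative only when $n$ is large relative to it.

**Remark 4.7.** For large $n$, the games in Theorem 4.5 have no pure equilibrium on which the firms could coordinate instead. Such an equilibrium would satisfy $q\le L\le q+Cm/n$ by Lemma 4.2 and Proposition 4.4. Hence $X>1$, and
$$\psi(X)=(n/\delta)\sqrt{2\min\{L,1-L\}}$$
would be at least a positive multiple of $n$. But summing the first-order conditions gives $X\psi(X)\le n(L-q)+m(w+W)/W$, which is bounded in $n$.

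**Remark 4.8.** Continuity of the density at the lower end of its support cannot be dropped. Let $m=1$ and $\theta<1$, and let demand be uniform on $[1,1+\sigma]$. Choose
$$\frac{w-\kappa_B}{w+W-\kappa_B}<x_1<1,\qquad y_j=\frac{1-x_1}{n}.$$
A reduction in capacity leaves a firm's positive margin unchanged. An increase of at most $\sigma$ lowers it at rate at least $W/\sigma$. A larger increase gives a peak firm a loss and the base-load firm at most $(1+\sigma)(w-\kappa_B)$. For small $\sigma$ this profile is therefore an equilibrium, and it has $L=1$.

## 5 Conclusions

In the two-technology market with continuous demand densities and nondecreasing hazard rates, competition among peak firms does not by itself give a uniform reliability guarantee. The competitive level is guaranteed in the limit if there is exactly one base-load firm and its full unit cost is below the peak operating cost. With $m\ge2$ such firms the limiting guarantee is $\max\{q,\theta^{m/(m-1)}\}$. The second term increases with $m$ and does not depend on VOLL.

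These are worst-case statements about the frequency of shortages and of VOLL prices. We do not claim that every equilibrium with $m\ge2$ is unreliable. In our extremal examples the expected quantity of unserved energy is small, although the peak markup persists. For unequal base-load costs, Theorem 3.3 and Corollary 3.4 give upper bounds, and the exact worst case remains open.

## Appendix: Proofs

**Proof of Lemma 3.1.** The density is continuous and the rivals' capacities are bounded, so we may differentiate under the expectation. By (2), each $\mu_k$ is continuously differentiable and nonincreasing, and
$$-\mu_k'(v)\ge W\,E[\psi(v+X_{-k})].\tag{6}$$
Here $X_{-k}$ is the rivals' total capacity. Equality holds for peak firms.

Let $v_k$ denote the random capacity of firm $k$. If $u_k>0$, then $v_k$ is almost surely positive and maximizes $v\mu_k(v)$. The value of the maximum and the first-order condition give
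$$\mu_k(v_k)=\frac{u_k}{v_k},\qquad -\mu_k'(v_k)=\frac{u_k}{v_k^2}\quad\text{almost surely}.\tag{7}$$

(i) The claim is trivial if $u_i=0$. Otherwise $0<\mu_i(x_i)\le V-c_i$ almost surely. By independence, (6) and (7),
$$W\Delta\,u_i\le E[u_i^2/x_i^2]=E[\mu_i(x_i)^2]\le(V-c_i)^2.$$

(ii) We have $\mu_j(0)\ge E[\mu_j(y_j)]=W(L-q)>0$. A small positive capacity is thus profitable, so $u_j>0$ and (7) applies. It gives $W(L-q)=u_jE[1/y_j]$ and
$$W\Delta=u_jE[1/y_j^2]\ge u_j\big(E[1/y_j]\big)^2=W(L-q)E[1/y_j].$$
This proves $\Delta>0$ and the stated inequality. Taking expectations in $\mu_j(y_j)=-y_j\mu_j'(y_j)$ gives $L-q=E[y_j\psi(X)]$. Summing over $j$ gives the identity. ∎

**Proof of Lemma 3.2.** (i) By Lemma 3.1(ii) and Markov's inequality applied to $1/y_j$, each event
$$\{y_j\ge(L-q)/(2\Delta)\}$$
has probability at least $1/2$. These events are independent. Let $N$ be the number that occur. The inequality of Hoeffding (1963), $P(N\le E[N]-t)\le e^{-2t^2/n}$, gives $P(N<n/4)\le e^{-n/8}$. If $N\ge n/4$, then $Y\ge b$. Therefore
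$$L=E[\bar\Psi(Y+Z)]\le E[\bar\Psi(b+Z)]+e^{-n/8}.$$

(ii) Firm $i$ may deviate to $\tau b$. By Lemma 3.1(i),
$$\tau b\,\mu_i(\tau b)\le u_i\le\frac{(V-c_1)^2}{W\Delta}=b\varepsilon.$$
Dividing by $\tau b$ gives the claim. ∎

**Proof of Theorem 3.3.** Since $Z(t)\le Z$, equation (2) implies
$$\mu_i(v)\ge w_iE[\bar\Psi(v+Z_{-i})]-\kappa_i.\tag{8}$$

(i) Take $v=b$. Lemma 3.2 and $Z_{-i}\le Z$ give $\varepsilon\ge\mu_i(b)\ge w_i\ell-\kappa_i$.

(ii) For $c_1\le t<c_2$, the capacity $Z(t)$ belongs entirely to firm 1. Hence $\mu_1(v)\ge(c_2-c_1)\bar\Psi(v)-\kappa_1$. Lemma 3.2(i) implies $\bar\Psi(b)\ge\ell$, so $\bar\Psi(\tau b)\ge\ell^\tau$ by (1). Now take $v=\tau b$ and apply Lemma 3.2(ii).

(iii) Take $\tau=(m-1)/m\ge1/2$ and put $g_i=\bar\Psi(\tau b+Z_{-i})$. By (8) and Lemma 3.2(ii),
$$E[g_i]\le\frac{\kappa_i+2\varepsilon}{w_i}.\tag{9}$$
For each realization of the capacities, define
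$$\lambda_i=\frac{\tau b+Z_{-i}}{b+Z}\in(0,1].$$
Since $m\tau=m-1$ and $\sum_iZ_{-i}=(m-1)Z$, we have $\sum_i\lambda_i=m-1$. By (1),
$$\prod_i g_i\ge\prod_i\bar\Psi(b+Z)^{\lambda_i}=\bar\Psi(b+Z)^{m-1}.$$
The number $b$ is nonrandom, so $g_i$ is a function of $(x_l)_{l\ne i}$ alone. Lemma 3.2(i) and Proposition 2.2 now give
$$\ell\le E[\bar\Psi(b+Z)]\le E\Big[\prod_i g_i^{1/(m-1)}\Big]\le\prod_i(E[g_i])^{1/(m-1)}.$$
Together with (9), this proves the claim. ∎

**Proof of Corollary 3.4.** We may assume $L>q$. Since $\kappa_1<c_2-c_1$, we can fix $\tau\in(0,1]$ so small that
$$\beta:=(c_2-c_1)(q/2)^\tau-\kappa_1>0.$$
If $n\ge8\log(2/q)$, then $\ell\ge q/2$. Theorem 3.3(ii) then gives $\varepsilon\ge\tau\beta$, that is,
$$n(L-q)\le\frac{8(V-c_1)^2}{W\tau\beta}.$$
For smaller $n$, we have $n(L-q)\le8\log(2/q)$. ∎

**Proof of Lemma 4.2.** If $\mu_k(0)<0$, firm $k$ almost surely builds nothing. If $\mu_k(0)\ge0$, then $\mu_k(v_k)\ge0$ almost surely, because an optimal positive capacity cannot make a loss.

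Consequently, if some peak firm has $\mu_j(0)\ge0$, then $W(L-q)\ge0$. Otherwise $X=Z$ almost surely. If some base-load firm then has $\mu_i(0)\ge0$, we obtain $(w+W)L\ge\kappa_B$, and $L>q$ by (4). In the remaining case $X=0$ and $L=1$. ∎

**Properties of the triangular distribution.** The constructions use three facts.

(T1) If $0<\phi\le1/\sigma$, then at the point $d+\sigma^2\phi$ the density of $\Psi_{d,\sigma}$ is $\phi$ and the survival function is $1-\sigma^2\phi^2/2$.

(T2) The function $\bar\Psi_{d,\sigma}$ is concave on $[0,d+\sigma]$, and $\bar\Psi_{d,\sigma}(d+\sigma/2)=7/8$.

(T3) Let $\alpha>0$ and $\beta,z\ge0$. A stationary point of $v\mapsto v[\alpha\bar\Psi_{d,\sigma}(z+v)-\beta]$ with positive value is a global maximizer on $[0,\infty)$.

The first two follow from the formula $(z-d)/\sigma^2$ for the density on $[d,d+\sigma]$. For the third, $\log\bar\Psi_{d,\sigma}$ is concave, and $t\mapsto\log(\alpha e^t-\beta)$ is increasing and concave on its domain. The function in (T3) is thus logconcave on the interval where it is positive.

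**Proof of Proposition 4.3.** Let $s=1-\sigma^2/2$ and define
$$y=\frac{W\rho s-\kappa_P}{W\rho},\qquad x=\frac{w\rho+W\rho s-\kappa_B}{W\rho},\qquad T=mx+ny,\qquad d=T-\sigma^2.$$
The quantity $x$ is omitted if $m=0$. By (4), $x$ and $y$ have positive limits as $\sigma\to0$. For small $\sigma$ we therefore have $x,y,d>2\sigma$ and $mx<d$.

Let each base-load firm build $x$ and each peak firm build $y$. By (T1), $\bar\Psi(T)=\rho s$ and $\psi(T)=\rho$. The firms earn $W\rho x^2$ and $W\rho y^2$, respectively. A deviation to $v\le2\sigma$ earns at most $2\sigma(w+W)$ and is unprofitable for small $\sigma$.

For $v\ge2\sigma$, a peak firm earns
$$v\big[W\rho\bar\Psi_{d,\sigma}(T-y+v)-\kappa_P\big].$$
This function is stationary and positive at $y$, so (T3) shows that $y$ is optimal.

For $v\ge2\sigma$, a base-load firm earns at most
$$v\big[W\rho\bar\Psi_{d,\sigma}(T-x+v)-(\kappa_B-w\rho)\big],$$
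with equality at $v=x$. Here $\kappa_B-w\rho\ge0$ because $\rho\le\theta$. The bound is stationary and positive at $x$, so (T3) applies again. The profile is an equilibrium with $L=\rho s$. ∎

**Proof of Proposition 4.4.** Assume $L>q$ and use the notation of Lemma 3.2. In a pure equilibrium $\Delta=\psi(X)$, and Lemma 3.1(ii) gives $b=Y/8$. Thus $\bar\Psi(b)\ge L>q$. For each base-load firm with $x_i>0$, the first-order condition and (6) give $x_iW\Delta\le w+W$. It follows that
$$Z\le\frac{m(w+W)}{W\Delta}=\frac{bm\varepsilon}{w+W}.$$

Fix $\tau\in(0,1/2]$ with $q^{2\tau}\ge(1+\theta)/2$. If $Z>\tau b$, the last display gives $\varepsilon>\tau(w+W)/m$. If $Z\le\tau b$, then Lemma 3.2(ii), (8) and (1) give
$$\varepsilon/\tau\ge w\big[\bar\Psi(2\tau b)-\theta\big]\ge w(q^{2\tau}-\theta)\ge w(1-\theta)/2.$$
In both cases $\varepsilon\ge\tau w(1-\theta)/(2m)$. The claim follows from the definition of $\varepsilon$. ∎

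**Proof of Theorem 4.5.** Put $\eta=1/n$, $\sigma=\eta\delta$ and $\Psi=\Psi_{1,\sigma}$. Each base-load firm will build a small capacity $x$ with probability $r$ and a large capacity $h$ otherwise. Each peak firm will build $y$. We first solve the stationarity and indifference conditions, and then check all deviations.

*Step 1: Parametrization.* In terms of four unknowns $(f_2,\xi,a,f_1)$, define
$$p=\theta+\eta a,\qquad r=p^{1/(m-1)},\qquad p_1=(m-1)(1-r)r^{m-2}.$$
For a given base-load firm, $p$ and $p_1$ are the probabilities that no rival and exactly one rival, respectively, builds $h$. Define also
$$T_1=1+\eta^3\delta^2f_1,\qquad T_2=1+\eta\delta^2f_2,$$
$$s_1=1-\tfrac12\eta^4\delta^2f_1^2,\qquad s_2=1-\tfrac12\delta^2f_2^2,$$
$$x=\eta\xi,\qquad h=T_1-(m-1)x,\qquad Y=T_2-mx,\qquad y=\eta Y.$$
Thus $T_1$ is the base-load capacity when exactly one firm builds $h$, and $T_2$ is the total capacity when none does. For bounded positive $f_1,f_2$ and small positive $\eta,\delta$, fact (T1) gives
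$$\bar\Psi(T_1)=s_1,\qquad\psi(T_1)=\eta f_1,\qquad\bar\Psi(T_2)=s_2,\qquad\psi(T_2)=f_2/\eta.$$
Finally, put
$$M=w(p+p_1s_1-\theta)+Wps_2,\qquad g=a-\tfrac12p\eta^3\delta^2f_1^2,$$
so that $ps_1-\theta=\eta g$.

*Step 2: The equations.* Consider the system
$$r^mYf_2=r^ms_2-q,\tag{10}$$
$$\xi(\eta^2wp_1f_1+Wpf_2)=M,\tag{11}$$
$$whg=\xi M,\tag{12}$$
$$hpf_1=g.\tag{13}$$
Treat $\eta$ and $\delta$ as real parameters. The system is smooth near $\eta=\delta=0$. At that point $p=\theta$, $r^m=\Lambda_m$, $h=Y=s_1=s_2=1$ and $g=a$. Also $M$ equals a constant $M_0>W\theta$ that does not depend on the unknowns. The system reduces to
$$\Lambda_mf_2=\Lambda_m-q,\qquad W\theta f_2\xi=M_0,\qquad wa=M_0\xi,\qquad\theta f_1=a.$$
Since $\Lambda_m>q$, this has a solution with all four unknowns positive. In the order $(f_2,\xi,a,f_1)$, its Jacobian is triangular with nonzero diagonal entries $\Lambda_m$, $W\theta f_2$, $w$ and $\theta$.

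By the implicit function theorem, (10)–(13) have a solution for all $(\eta,\delta)$ near zero, and it converges to this positive solution as $(\eta,\delta)\to0$. For positive parameters tending to zero, we have
$$x\to0,\qquad y\to0,\qquad\sigma/x=\delta/\xi\to0,\qquad h\to1,\qquad Y\to1.$$
After shrinking the neighborhood, we may therefore assume that $0<r<1$ and
$$T_1,T_2\in[1,1+\sigma/2],\qquad mx<1,\qquad h>x+2\sigma,\qquad\min\{2h,\,h+Y-y\}>1+2\sigma.\tag{14}$$

*Step 3: Peak firms.* If any base-load firm builds $h$, then by (14) a peak firm's rivals cover all possible demand. A peak firm that builds $v$ thus earns
$$Wv\big[r^m\bar\Psi(T_2-y+v)-q\big].$$
Since $y\psi(T_2)=Yf_2$, equation (10) says that this function is stationary and positive at $y$. By (T3), $y$ is optimal.

*Step 4: Base-load firms.* By (14), the term $W\bar\Psi(X)$ in (2) vanishes if some rival builds $h$. The term $w\bar\Psi(Z)$ vanishes if at least two rivals do. A base-load firm that builds $v$ therefore earns $U(v)=v\mu(v)$, where
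$$\mu(v)=wp\,\bar\Psi(T_1-h+v)+wp_1\bar\Psi(T_1-x+v)+Wp\,\bar\Psi(T_2-x+v)-w\theta.\tag{15}$$
We distinguish three ranges.

(a) Let $0\le v\le x+\sigma/2$. All three arguments of $\bar\Psi$ in (15) lie in $[0,1+\sigma]$. By (T2), $\mu$ is concave and nonincreasing on this range, so $U$ is concave on it. At $v=x$ the first argument is $mx<1$. Hence
$$\mu(x)=M,\qquad -x\mu'(x)=\xi(\eta^2wp_1f_1+Wpf_2).$$
Equation (11) gives $U'(x)=0$. Thus $U(v)\le U(x)=xM$.

(b) Let $x+\sigma/2\le v\le x+2\sigma$. The third argument in (15) is at least $1+\sigma/2$. By (T2) and the monotonicity of the other terms,
$$\mu(v)\le M-Wp(s_2-7/8).$$
The right-hand side is positive for small parameters, so
$$\frac{U(v)}{xM}\le\Big(1+\frac{2\sigma}{x}\Big)\Big(1-\frac{Wp(s_2-7/8)}{M}\Big).$$
This bound does not depend on $v$ and tends to $1-W\theta/(8M_0)<1$ as $(\eta,\delta)\to0$. After shrinking the neighborhood once more, $U(v)<U(x)$ throughout this range.

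(c) Let $v\ge x+2\sigma$. The second and third terms in (15) vanish, so
$$U(v)=wv\big[p\bar\Psi(T_1-h+v)-\theta\big].$$
By (13), this function is stationary at $h$, where its value is $\eta whg>0$. Fact (T3) gives $U(v)\le U(h)$.

Equation (12) says that $U(h)=\eta whg=xM=U(x)$. Both $x$ and $h$ are thus global best responses, and the profile is an equilibrium.

*Step 5: Loss of load.* Load can be lost only if every base-load firm builds $x$. Hence
$$L=r^ms_2=(\theta+a/n)^{m/(m-1)}\big(1-\tfrac12\delta^2f_2^2\big)\ge\Lambda_m+\frac{\theta a}{n}-\frac{\delta^2f_2^2}{2}.$$
The inequality uses $r^m\le1$ and the fact that the derivative of $t^{m/(m-1)}$ is at least $\theta$ for $t\ge\theta$. On a sufficiently small neighborhood, $a$ is bounded away from zero and $f_2$ is bounded above. This proves (iii). ∎

**Proof of Theorem 4.6.** Part (i) follows from Proposition 4.3 with $\rho=1$, by letting $\sigma\to0$. Part (ii) follows from the existence of equilibrium, Lemma 4.2 and Corollary 3.4.

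(iii) Inequality (5) is trivial if $L=q$, so by Lemma 4.2 we may assume $L>q$. The map $t\mapsto\min\{t,1\}^{m/(m-1)}$ is 2-Lipschitz on $[0,\infty)$. Since $\ell\le1$, Theorem 3.3(iii) gives
$$L-e^{-n/8}\le\ell\le\min\{\theta+2\varepsilon/w,\,1\}^{m/(m-1)}\le\Lambda_m+4\varepsilon/w.$$
Multiply by $L-q\le1$, and use $ne^{-n/8}\le8/e<3$ and $V-c_B=w+W$. This yields (5).

It follows that $\mathcal L_{\mathcal H}(m,n)\le\max\{q,\Lambda_m\}+\sqrt{A/n}$. If $\Lambda_m\le q$, Lemma 4.2 supplies the matching lower bound. If $\Lambda_m>q$, we combine (5) with Theorem 4.5, letting $\delta\to0$ for fixed $n\ge n_0$, to obtain
$$\frac{\gamma}{n}\le\mathcal L_{\mathcal H}(m,n)-\Lambda_m\le\frac{A}{n(\Lambda_m-q)}.$$

(iv) The lower bound follows from Proposition 4.3 with $\rho=\theta$. For the upper bound, suppose $L>\theta$. Then $L>q$ by (4), and Theorem 3.3(i) gives $L-e^{-n/8}\le\theta+\varepsilon/w$. As in (iii), this implies $(L-q)(L-\theta)\le A/n$. The claim follows because $L-q>\theta-q>0$. ∎
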